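# The price of walk-in patients in strategic planning for mobile medical units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategic planning problem for mobile medical units (SPMMU) distinguishes patients who can be steered to any acceptable facility from walk-ins, who visit the closest open one. We ask by what factor a share $\omega$ of walk-ins can raise the optimal cost. For identical sites, the answer depends on the relative headroom $h$ of each site over its local demand and on the number $D$ of facilities needed to fence off a site. It does not depend on the size or the geometry of the region. If each site offers one session, the worst-case factor lies between $\max\{2,\varphi D\}$ and $2+19\omega+\varphi D$, where
$$\varphi=\frac{\omega}{(\sqrt{\omega}+\sqrt{h})^2}.$$
We also determine the exact coefficient of $D$ for several sessions per site. The upper bound comes from a polynomial-time procedure that repairs any fully steered plan, using undominated committees from social choice theory. It yields an approximation algorithm that violates no capacity and whose linear dependence on $D$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It also removes the logarithmic factor from the known bound on balanced Voronoi partitions of bounded-degree graphs. Under budgeted uncertainty, the factor additionally grows linearly with the ratio of peak demand to budget.

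**Keywords:** mobile medical units, closest assignment, covering problem, undominated sets, approximation algorithms, robust optimization

## 1. Introduction

Mobile medical units (MMUs) bring primary care to regions that cannot sustain enough stationary practices. To plan such a service, Büsing, Comis, Schmidt, and Streicher [1] introduced the SPMMU, a capacitated covering problem with two kinds of patients. Those who book an appointment can be sent to any facility they find acceptable. Those who walk in go to the closest open facility, however busy it is.

The experiments in [1] show that walk-ins are costly. In one series of instances, raising their share from 20% to 45% raises the optimal cost from 17 to 22 for deterministic demands and from 26 to 54 under budgeted uncertainty. It is natural to ask how far this can go. How much more can a service with walk-ins cost than one that steers every patient? We call this ratio the *price of walk-ins*. It is the largest factor that an appointment system can save.

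It is not evident that the price is bounded, even if an MMU may park at every junction of a road network. An overcrowded site can be relieved by opening sites that intercept its patients. But these sites also attract walk-ins from elsewhere and may become overcrowded themselves, so the repair can spread through the network.

**Contribution.** We show that this cascade can always be stopped after one step, and we determine the worst-case price of walk-ins up to an additive constant (Theorem 11). Consider, for example, road networks of maximum degree $D$ in which every node is a single-session site and no node demands more than half a site's capacity. Their worst-case price is $\Theta(1+\omega D)$, whatever the number of nodes, the edge lengths, and the driving radii (Corollary 12).

The underlying repair procedure also allows for existing practices and unequal capacities (Theorem 8). It leads to an approximation algorithm (Theorem 13), which we complement by a hardness result of the same order in $D$ (Theorem 15). Finally, we quantify the additional loss under budgeted uncertainty (Theorem 16). To our knowledge, no worst-case bound on the cost of unsteerable demand has been given before.

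**Outline.** Section 2 reviews related work and Section 3 introduces the parameters. Section 4 develops the repair procedure and Section 5 shows that its guarantee is tight. Sections 6 and 7 treat approximability and uncertain demands, and Section 8 concludes. Two auxiliary proofs are given in the appendices.

## 2. Literature review

Without walk-ins, the SPMMU is a covering problem with hard capacities. For such problems, the greedy algorithm of Wolsey [2] has a logarithmic guarantee, and robust versions are studied by Krumke et al. [3]. The article [1] adds walk-ins and develops exact methods based on Benders decomposition. Our Lemma 6 uses the Hall-type inequalities behind its feasibility cuts.

Location problems in which all clients follow their own preferences go back to Hanjoul and Peeters [4]. For the capacitated version, Büsing et al. [5] separate polynomial from strongly NP-hard cases, and exact algorithms are developed in [6, 7]. We are not aware of a guarantee in this literature that compares the optimum with that of a freely assigning planner. The value of controlling only part of the demand has been studied for congestion models by Roughgarden [8], where the cost is latency and no facilities are opened.

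If everybody walks in and considers every site, a feasible plan is a Voronoi partition with cells of bounded weight. Honiden et al. [9] show that a graph with $n$ nodes and maximum degree $D$ has $O(j\log n)$ centers whose cells contain at most $Dn/j$ nodes each. Conroy et al. [10, Appendix C] give a recent account of this result and of its Euclidean counterparts. Our Corollary 9 reduces the number of centers to $O(j)$. The fences that we use are the out-neighborhoods of a navigable graph in the sense of nearest neighbor search [11], with the demand origins as queries.

The idea of choosing centers so that no further node can attract many clients appears in the work of Thorup and Zwick [12], who lose a logarithmic factor. In social choice, such sets are called undominated. Jiang et al. [13] proved that no logarithm is needed, for arbitrary rankings, and named facility location as an example. Their constant was improved by Charikar et al. [14] and by Song et al. [15]. These results limit the support of candidates *outside* the chosen set. They say nothing about the load of its members, which is what the SPMMU constrains. We use them as one ingredient (Lemma 5).

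Our hardness proof starts from label cover [16, 17] and uses the sparsification argument of Lee and Manurangsi [18].

## 3. Problem classification and parameters

We recall the model of [1]. There are potential sites $L$, existing practices $P$, and demand origins $V$. The elements of $L\cup P$ are called *facilities*. Each origin $v$ has a nonempty consideration set $N(v)\subseteq L\cup P$, which is strictly ordered by distance with ties broken in a fixed way. We write $k\succ_v k'$ if $k$ precedes $k'$ in $N(v)$, and we call the first element the *first choice* of $v$.

Origin $v$ has steerable demand $d_v\in\mathbb N$ and unsteerable demand $u_v\in\mathbb N$. We assume $q_v:=d_v+u_v>0$ and put $Q:=\sum_v q_v$.

**Definition 1 (SPMMU).** A *plan* $m$ operates $m_\ell\in\{0,\dots,b_\ell\}$ sessions at each site $\ell$. The *open* facilities are the practices and the sites with $m_\ell>0$. An open site costs $c_\ell+\hat c\,m_\ell$ and has capacity $\hat b\,m_\ell$. A practice $p$ is free and has capacity $\bar b_p$.

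The plan is *feasible* if every origin considers an open facility and all capacities can be respected when $u_v$ goes to the first open facility in $N(v)$ and $d_v$ is distributed among the open facilities in $N(v)$. The SPMMU asks for a feasible plan of minimum cost $\mathrm{OPT}$.

By the integrality of network flows, it does not matter whether $d_v$ may be split fractionally.

**Definition 2.** The *steered version* of an instance replaces each pair $(d_v,u_v)$ by $(q_v,0)$. Its optimal cost is $\mathrm{OPT}_0\le \mathrm{OPT}$, and the *price of walk-ins* is $\mathrm{OPT}/\mathrm{OPT}_0$.

Let $B_k$ be the full capacity of facility $k$, that is, $\hat b\,b_k$ for a site and $\bar b_k$ for a practice. Let $B:=\min_k B_k>0$.

An instance is *homogeneous* if all sites have the same setup cost $c$ and session limit $b$, if $c+\hat c>0$, and if no practice has capacity below $\hat b\,b$. In this case $B=\hat b\,b$, and we define
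$$W:=(c+b\hat c)\frac QB,\qquad \rho:=\frac{c+\hat c}{c+b\hat c}\le 1 .$$
A site with $j\le b$ sessions costs at least $(c+b\hat c)j/b$ and treats at most $Bj/b$ patients. Hence
$$W\le \mathrm{OPT}_0\qquad\text{if }P=\emptyset. \tag{1}$$
With practices, $\mathrm{OPT}_0$ can be zero, so our bounds for that case are additive.

**Definition 3.** Let $\omega\in(0,1]$ and $h\in[0,1)$ be rational and let $D\ge1$ be an integer. An instance belongs to the class $\mathcal I(\omega,h,D)$ if the following conditions hold.

1. *Walk-in share.* Every origin satisfies $u_v\le\omega q_v$.
2. *Headroom.* For every facility $k$, the origins whose first choice is $k$ have total demand at most $(1-h)B_k$.
3. *Fences.* Every facility $k$ has a set $F(k)$ of at most $D$ facilities with the following property. If $k\in N(v)$ is not the first choice of $v$, then $g\succ_v k$ for some $g\in F(k)\cap N(v)$.

Throughout, $\varphi:=\omega/(\sqrt\omega+\sqrt h)^2$.

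For $h=0$, the second condition only says that opening everything would suffice if all patients walked in. The third says that once $F(k)$ is open, $k$ receives walk-ins only from origins whose first choice it is. Section 5 shows that the price is unbounded if either condition is dropped. In algorithmic statements, the fences are part of the input. On road networks they can be read off the map.

**Lemma 4.** *Let the facilities occupy distinct nodes of an undirected graph with positive edge lengths. Let each origin $v$ be located at a node and consider the facilities within some radius $\Delta_v$. Call two facilities adjacent if they are joined by a path with no facility in its interior. Then the facilities adjacent to $k$ form a fence of $k$.*

*Proof.* Let $k\in N(v)$, let $k_1\neq k$ be the first choice of $v$, and take a shortest path from $v$ to $k$. If it contains a facility other than $k$, then the last such facility is adjacent to $k$ and strictly closer to $v$. Otherwise, take also a shortest path from $v$ to $k_1$. It contains no facility other than $k_1$, so the two paths together show that $k_1$ is adjacent to $k$. ∎

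In particular, if every node hosts a facility, we may take $D$ to be the maximum degree.

In our constructions we specify the ordered consideration sets directly. Any such lists can be realized by a network with a common radius. With $M=|L\cup P|$, join $v$ to the $i$-th facility of its list by an edge of length $M+i$, and take the radius $2M$.

## 4. Integration of unsteerable demands

Fix an instance in $\mathcal I(\omega,h,D)$, and let $S_0$ be the open sites of a feasible plan for its steered version. We repair this plan in three steps:

- We open a small set of sites after which no further site can be overloaded by walk-ins.
- We use the steerable patients to move all overload to places where it can be intercepted.
- We intercept it by opening parts of fences.

The first step rests on the following lemma. We say that $v$ *prefers $k$ to a set $A$* if $k\in N(v)$ and $k\succ_v a$ for all $a\in A\cap N(v)$.

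**Lemma 5.** *Given rational weights $\mu_v\ge0$ with sum $M$ and a rational $\theta>0$, one can compute in polynomial time a set $A$ of at most $10M/\theta$ facilities such that, for every facility $k$, the origins that prefer $k$ to $A$ have weight at most $\theta$.*

Up to the constant, this is the theorem of Jiang et al. [13]. Appendix A proves the weighted and deterministic form that we need.

For the second step, we treat exactly $\omega q_v$ units of each origin as walk-ins. This is no loss, because the surplus $\omega q_v-u_v$ can be steered to the facility that the true walk-ins visit.

Let $H\supseteq S_0\cup P$ be a set of facilities. The *home* of $v$ is the first element of $N(v)\cap H$. An *$H$-assignment* sends $\omega q_v$ to the home of $v$ and distributes $(1-\omega)q_v$ fractionally over $N(v)\cap H$. The *excess* of $k\in H$ is
$$e_k:=\max\{0,\ \mathrm{load}(k)-B_k\}.$$
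Let $X(H)$ be the minimum total excess of an $H$-assignment.

**Lemma 6.** *One can compute in polynomial time an $H$-assignment with total excess $X(H)$ such that $K:=\{k\in H:e_k>0\}$ has the following properties.*

1. *The entire load of each $k\in K$ comes from origins whose home is $k$.*
2. $X(H)\le\omega\,(Q-|K|B)$.

*Proof.* Among the assignments of minimum total excess, choose one that treats as much steerable demand at its home as possible. This requires two linear programs.

Suppose that some $k\in K$ treats steerable demand whose home is $k'\neq k$. Moving a small amount $\varepsilon\le e_k$ of it to $k'$ lowers $e_k$ by $\varepsilon$ and raises $e_{k'}$ by at most $\varepsilon$. This contradicts our choice and proves the first property.

For the second, draw an arc from $k$ to $k'$ whenever $k$ treats steerable demand of an origin $v$ with $k'\in N(v)\cap H$. Let $K^*\supseteq K$ be the set of facilities reachable from $K$, and put $B^*:=\sum_{k\in K^*}B_k$. Every $k\in K^*$ has load at least $B_k$. Otherwise, shifting a small amount along a path from $K$ to $k$ would lower the total excess.

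All steerable demand treated in $K^*$ comes from
$$U:=\{v\in V: N(v)\cap H\subseteq K^*\}.$$
Since $H$ can serve the steered version, $\sum_{v\in U}q_v\le B^*$. Therefore
$$X(H)=\sum_{k\in K^*}\mathrm{load}(k)-B^*\le \omega Q+(1-\omega)B^*-B^*\le\omega\,(Q-|K|B). \qquad ∎$$

The second property trades the number of overloaded facilities against their total excess. This trade-off produces the coefficient $\varphi$.

**Lemma 7.** *In the assignment of Lemma 6, one can mark exactly $e_k$ units of the load of each $k\in K$ and give every marked unit a target, which is a site outside $H$ that its origin considers and ranks before $k$. This can be done in polynomial time with at most $|K|+\varphi DQ/B$ distinct targets.*

*Proof.* Let $k\in K$. By the headroom condition, at least
$$B_k+e_k-(1-h)B_k\ge hB+e_k$$
units of its load come from origins whose first choice is not $k$. For each such origin $v$, choose $g\in F(k)\cap N(v)$ with $g\succ_v k$. As $k$ is the home of $v$, we have $g\notin H$, and in particular $g$ is a site.

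These choices split the units into $D$ groups, some possibly empty. The $\lceil De_k/(hB+e_k)\rceil$ largest groups contain at least $e_k$ units. We mark $e_k$ of them and use the chosen fence elements as targets.

Put $x_k:=e_k/B$. The Cauchy–Schwarz inequality gives $(h+x_k)(x_k+\omega)\ge x_k(\sqrt h+\sqrt\omega)^2$, which is equivalent to
$$\frac{x_k}{h+x_k}\le\varphi\left(1+\frac{x_k}{\omega}\right).$$
By Lemma 6, the number of targets is thus at most
$$\sum_{k\in K}\left(1+\frac{Dx_k}{h+x_k}\right)\le |K|+\varphi D\left(|K|+\frac{X(H)}{\omega B}\right)\le |K|+\varphi D\,\frac QB. \qquad ∎$$

One site may be the target of many facilities. We show that opening such a site removes a fixed amount of excess, so that this cannot happen often.

**Theorem 8.** *Given an instance in $\mathcal I(\omega,h,D)$ and the open sites $S_0$ of a feasible plan for its steered version, one can compute in polynomial time a feasible plan whose set of open sites $S\supseteq S_0$ satisfies*
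$$|S|\le|S_0|+(1+18\omega+\varphi D)\,\frac QB .$$
*If the instance is homogeneous, the plan costs at most*
$$(c+\hat c)\,|S_0|+(1+19\omega+\rho\varphi D)\,W. \tag{2}$$

*Proof.* Apply Lemma 5 with $\mu_v=\omega q_v$ and $\theta=3B/4$. This gives a set $A$ with $|A|\le\frac{40}{3}\omega Q/B$. Put $H:=S_0\cup P\cup A$. From now on we only open further sites, so

$(\ast)$ no site outside $A$ ever receives more than $3B/4$ walk-ins.

*Frequent targets.* Compute the assignment and the marking of Lemmas 6 and 7. Suppose that some site $g$ is the target of at least $B/4$ marked units, and select exactly $B/4$ of them. Open $g$ and steer the selected steerable units to it. The selected walk-ins move to $g$ by themselves.

By $(\ast)$, the load of $g$ is at most $B$. No facility in $H$ gains load, and each $k\in K$ loses at least its selected units, of which there are at most $e_k$. Hence
$$X(H\cup\{g\})\le X(H)-B/4.$$
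We add $g$ to $H$, recompute the assignment and the marking, and repeat. Initially $X(H)\le\omega Q$, so at most $4\omega Q/B$ sites are added in this way.

*Remaining targets.* Now every site is the target of fewer than $B/4$ marked units. Open all targets at once and steer each marked steerable unit to its target. By $(\ast)$, each target has load at most $B$. All marked units leave their facility, and no facility in $H$ gains load. Thus the new load of $k\in H$ is at most $\lambda_k:=\min\{\mathrm{load}(k),B_k\}$, where $\mathrm{load}(k)$ refers to the last $H$-assignment.

For a target $g$, let $\lambda_g$ be its new load. Let $S$ consist of the targets and the sites in $H$, and set
$$m_\ell:=\max\{1,\lceil\lambda_\ell/\hat b\rceil\}\le b_\ell\qquad(\ell\in S).$$
This plan opens exactly the sites in $S$ and is feasible. Since $\frac{40}{3}+4\le18$, Lemma 7 gives
$$|S|-|K|\le|S_0|+(18\omega+\varphi D)\,\frac QB. \tag{3}$$
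The first claim follows because $|K|\le Q/B$ by Lemma 6.

*Cost.* Let the instance be homogeneous. The values $\lambda_k$ with $k\in H$ sum to $Q-X(H)$. The targets receive at most $X(H)$ steerable units and at most $\omega Q$ walk-ins. So all values $\lambda_k$ together sum to at most $(1+\omega)Q$.

A site $\ell\in S\setminus K$ has $m_\ell\le1+\lambda_\ell/\hat b$. A site $\ell\in K$ has $m_\ell=b=\lambda_\ell/\hat b$. A practice $p\in K$ has $\lambda_p/\hat b\ge1$. Adding these relations yields
$$\sum_{\ell\in S}m_\ell\le|S|-|K|+(1+\omega)\frac{Q}{\hat b}.$$
The cost of the plan is therefore at most
$$(c+\hat c)(|S|-|K|)+c|K|+(1+\omega)\,b\hat c\,\frac QB\ \le\ (c+\hat c)(|S|-|K|)+(1+\omega)W .$$
Substituting (3) and using $(c+\hat c)Q/B=\rho W\le W$ proves (2). ∎

The case in which everybody walks in is a statement about graphs.

**Corollary 9.** *Let $G$ be a connected graph with $n$ nodes, positive edge lengths, and maximum degree $D$, and let $B\in\{1,\dots,n\}$. One can compute in polynomial time at most $(D+21)n/B$ centers whose Voronoi cells contain at most $B$ nodes each. Ties may be broken by any fixed order of the nodes.*

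*Proof.* Let each node be a site of capacity $B$ and an origin with one walk-in who considers all sites. By Lemma 4, this instance lies in $\mathcal I(1,0,D)$. Apply Theorem 8 to any set $S_0$ of $\lceil n/B\rceil\le 2n/B$ nodes. ∎

For $D\le j\le n$ and $B=\lfloor Dn/j\rfloor$, this gives $O(j)$ centers in place of the $O(j\log n)$ of [9].

## 5. Worst-case instances

We now show that the coefficient $\rho\varphi$ in (2) cannot be improved. For $D\ge2$ and positive integers $n$ and $T$, let $\mathcal T(n,T)$ be the following rooted tree.

- Its *spine* is a path $s_1,\dots,s_{n+T}$ with root $s_{n+T}$.
- For $i\le n$, the node $s_i$ has a child $k_i$, called a *hub*.
- Each hub has $D$ children. Each of these is the root of a complete binary tree, called a *branch*, and all branches have the same depth.

Every node is a site. Each origin will rank the nodes of an upward path from bottom to top. The children of a node then form a fence of size at most $D$.

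**Lemma 10.** *Fix $\omega$, $h$, $D\ge2$, and the site parameters $c,\hat c,b$. For every rational $t>0$, there is a homogeneous instance in $\mathcal I(\omega,h,D)$ without practices whose price of walk-ins is at least*
$$\frac{\rho}{1+t}\left(1+\left\lceil\frac{D\omega t}{h+\omega t}\right\rceil\right).$$

*Proof.* Choose $n$ such that $T:=tn$ is an integer, and consider $\mathcal T(n,T)$. For each hub we create three kinds of origins.

- One origin with demand $(1-h)B$ considers only the hub.
- If $h>0$, *local* origins with total demand $hB$ are spread evenly over the leaves below the hub. Their lists run from the leaf up to the hub.
- *Roaming* origins with total demand $tB$ are spread evenly over the same leaves. Their lists run from the leaf up to the root.

Set $u_v=\omega q_v$. Choose the branches so deep that each leaf carries demand at most $(1-h)B$, and choose $\hat b$ so that all demands are integral. The instance lies in $\mathcal I(\omega,h,D)$.

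In the steered version, each hub serves its first two kinds of origins, and $s_{n+1},\dots,s_{n+T}$ serve all roaming demand. Hence $\mathrm{OPT}_0\le n(1+t)(c+b\hat c)$.

Every feasible plan opens every hub. Suppose that exactly $j$ branches of a hub contain an open site. From the other branches, the hub receives all local demand and all roaming walk-ins. Therefore
$$(1-h)+(1-j/D)(h+\omega t)\le1,$$
which means $j\ge D\omega t/(h+\omega t)$. Every open site costs at least $c+\hat c$, and the claim follows. ∎

**Theorem 11.** *Fix $\omega$, $h$, $D\ge2$, and $c,\hat c,b$. Let $\Pi$ be the supremum of the price of walk-ins over the homogeneous instances in $\mathcal I(\omega,h,D)$ without practices. Then*
$$\rho\cdot\max\left\{2,\ \frac{\omega D}{(\sqrt\omega+\sqrt h)^2}\right\}\ \le\ \Pi\ \le\ 2+19\omega+\rho\,\frac{\omega D}{(\sqrt\omega+\sqrt h)^2}.$$

*Proof.* Apply Theorem 8 to an optimal plan for the steered version. Then $(c+\hat c)|S_0|\le\mathrm{OPT}_0$, and the upper bound follows from (1) and (2).

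In Lemma 10, letting $t\to0$ gives $\Pi\ge2\rho$. Dropping the ceiling and letting $t\to\sqrt{h/\omega}$ gives $\Pi\ge\rho\varphi D$, because
$$\frac{\omega t}{(h+\omega t)(1+t)}\longrightarrow\varphi. \qquad ∎$$

For single-session sites we have $\rho=1$. If $h>0$, then $\Pi$ tends to exactly $2$ as $\omega\to0$: a vanishing share of walk-ins can double the cost, but no more. If $h=0$, then $\varphi=1$ for every $\omega$. In that case an arbitrarily small share of walk-ins is, up to an additive constant, as harmful as having no appointment system.

The order of growth is also attained on networks in which every node is a site.

**Corollary 12.** *Consider road networks as in Lemma 4 with maximum degree $D$, in which every node hosts an identical single-session site and at most one origin, and in which $q_v\le B/2$ for all $v$. For a walk-in share $\omega$, their worst-case price of walk-ins lies between $\max\{1,\omega D/6\}$ and $2+19\omega+2\omega D$.*

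*Proof.* These instances have headroom $h=1/2$, so $\varphi\le2\omega$. The upper bound follows from (1) and (2) as before.

For the lower bound, put $T:=\lceil2/\omega\rceil\le3/\omega$. We may assume $D\ge2T$, as otherwise $\omega D/6<1$. Take a star with $D$ edges of distinct lengths. Each leaf has demand $TB/D$, of which a share $\omega$ walks in, and considers all sites. Any $T$ sites serve the steered version.

The walk-ins of all closed leaves visit the same site, namely the open site closest to the center. If fewer than $D/2$ leaves are open, this site receives more than $\omega TB/2\ge B$ patients. So the price is at least $D/(2T)\ge\omega D/6$. ∎

Theorem 11 shows that a bound on the fences is necessary. The headroom condition is necessary too. Take one origin with demand $B$ and list $k\succ k'$, and $n$ origins with demand $B/n$ and lists $k\succ g_i$, all with walk-in share $\omega$. Fences of size one exist, and $k$ and $k'$ serve the steered version.

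With walk-ins, closing $k$ is feasible only if all $g_i$ are open. If $k$ and $j$ of the $g_i$ are open, then $k$ has load at least $\omega B+(1-j/n)B$, so $j\ge\omega n$. The price is thus unbounded as $n$ grows.

## 6. Approximability

The repair procedure can start from an approximate solution of the steered version. The two losses then add up rather than multiply.

**Theorem 13.** *On homogeneous instances in $\mathcal I(\omega,h,D)$ without practices, the SPMMU has a deterministic polynomial-time approximation algorithm with ratio $2+\ln B+19\omega+\rho\varphi D$. If every origin considers every site, the term $\ln B$ can be omitted.*

*Proof.* Let $f(S)$ be the largest demand that the sites in $S$ can treat at full capacity in the steered version. This maximum-flow function is integral, monotone, and submodular, and $f(\{\ell\})\le B$. By Wolsey's theorem [2], the greedy algorithm finds a set $S_0$ with $f(S_0)=Q$ whose size is within a factor $1+\ln B$ of the minimum. Thus $(c+\hat c)|S_0|\le(1+\ln B)\,\mathrm{OPT}_0$.

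If every origin considers every site, any $\lceil Q/B\rceil$ sites form a minimum such set. In both cases the claim follows from (1), (2), and $\mathrm{OPT}_0\le\mathrm{OPT}$. ∎

One might hope to avoid the term linear in $D$ by using a better lower bound than $\mathrm{OPT}_0$. We rule this out by a reduction from label cover.

A label cover instance is a bipartite multigraph $(X\cup Y,E)$ with a map $\pi_e\colon\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge. A labeling $a\colon X\cup Y\to\{1,\dots,R\}$ *satisfies* $e=(x,y)$ if $\pi_e(a(x))=a(y)$. Appendix B derives the following form of its hardness by the method of [18].

**Lemma 14.** *There is a constant $C\ge1$ such that for every integer $d\ge2$ there are $R\le d^{O(1)}$ and a randomized polynomial-time reduction from SAT to label cover with $|X|=|Y|=n$, $R$ labels, and maximum degree at most $10d$, with the following properties.*

1. *If the formula is satisfiable, some labeling satisfies all edges.*
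2. *Otherwise, with probability at least $1/2$, we have $|E|\ge nd/2$ and no labeling satisfies more than $Cn$ edges.*

**Theorem 15.** *There is an $\varepsilon>0$ such that the following holds for every sufficiently large $D$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the SPMMU has no polynomial-time $\varepsilon D$-approximation on homogeneous instances in $\mathcal I(1,0,D)$ without practices, even if $B\le D^{O(1)}$.*

On these instances Theorem 13 gives the ratio $O(D)$, so their approximability is $\Theta(D)$.

*Proof.* Apply Lemma 14 with $d=\lfloor(D-1)/10\rfloor$. All sites have one session, cost $1$, and capacity $B:=10dR$. We create a site $[z,a]$ for every node $z\in X\cup Y$ and label $a$, a site $[x]$ for every $x\in X$, and a site $[e]$ for every edge. All demand is unsteerable, and there are two kinds of origins.

- For $x\in X$, the origin $v_x$ has demand $B$ and list $[x,1]\succ\dots\succ[x,R]$.
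- For $e=(x,y)$ and each label $a$, the origin $v_{e,a}$ has demand $1$ and list $[e]\succ[y,\pi_e(a)]\succ[x,a]\succ[x]$.

Each site $[x,1]$ is the first choice of $B$ patients, and each site $[e]$ is the first choice of $R$ patients. So the headroom condition holds with $h=0$.

The sites $[e]$ need no fence. The sites $[e]$ with $e$ incident to $y$ fence $[y,a]$. The sites $[e]$ with $e$ incident to $x$ fence $[x]$, and together with $[x,1]$ they fence $[x,a]$. Hence all fences have size at most $10d+1\le D$.

Suppose that a labeling $a$ satisfies all edges. Open the $3n$ sites $[x,a(x)]$, $[x]$, and $[y,a(y)]$. For every $e=(x,y)$, the origin $v_{e,a(x)}$ visits $[y,a(y)]$, so $[x,a(x)]$ treats only $v_x$. Every other open site receives at most $10dR=B$ patients. Thus $\mathrm{OPT}\le3n$.

Now suppose that $|E|\ge nd/2$ and that no labeling satisfies more than $Cn$ edges. We claim that the set $S$ of open sites of any feasible plan satisfies $|S|\ge nd/(160C)$. We may assume $|S|\le nd/4$. Then the set $E'$ of edges $e$ for which $[e]$ is closed has at least $nd/4$ elements.

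Let $[x,a(x)]$ be the site that $v_x$ visits. It is filled by $v_x$ alone. Hence, for every $e=(x,y)\in E'$, the site $[y,\pi_e(a(x))]$ must be open to intercept $v_{e,a(x)}$.

Let $n_y\le10d$ be the number of edges of $E'$ at $y$, and let $j_y$ be the number of open sites $[y,\cdot]$. If $n_y>0$, the best label for $y$ satisfies at least $n_y/j_y$ edges. Summing over these $y$ and using the Cauchy–Schwarz inequality, we obtain
$$Cn\ \ge\ \sum_y\frac{n_y}{j_y}\ \ge\ \frac1{10d}\sum_y\frac{n_y^2}{j_y}\ \ge\ \frac{|E'|^2}{10d\,|S|}\ \ge\ \frac{n^2d}{160\,|S|}.$$
This proves the claim. An approximation ratio below $d/(480C)$ would distinguish the two cases. ∎

## 7. Integration of demand uncertainties

In the robust SPMMU of [1], a plan must be feasible for all integral steerable demands $\xi$ and unsteerable demands $\eta$ with
$$\alpha\le\xi\le\beta,\quad\sum_v\xi_v\le\Gamma_1,\qquad\sigma\le\eta\le\tau,\quad\sum_v\eta_v\le\Gamma_2 .$$
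Each budget lies between the sum of the corresponding lower bounds and the sum of the corresponding upper bounds. The steering may depend on the scenario. In the steered version, all of $\xi+\eta$ is steerable in every scenario.

We apply Definition 3 to the peak demands $d=\beta$ and $u=\tau$, so that $q=\beta+\tau$. We call $r:=Q/(\Gamma_1+\Gamma_2)\ge1$ the *pooling ratio*.

The case $r=1$ is interval uncertainty. Both versions then reduce to the deterministic problem with peak demands, and Theorem 11 applies unchanged. For larger $r$, steerable patients can share capacity between regions that do not peak together, whereas walk-ins cannot.

**Theorem 16.** *Consider homogeneous robust instances without practices whose peak demands lie in $\mathcal I(\omega,h,D)$ and whose pooling ratio is $r$. Their price of walk-ins is at most $1+(D+11)r$. For $b=1$, $D\ge2$, and every integer $r\ge1$, it can be at least $\omega Dr/6$.*

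*Proof.* Let $S_0$ be the open sites of an optimal robust plan for the steered version. Take $A$ from Lemma 5 with $\mu=q$ and $\theta=B$. Open $S_0\cup A$ and send the entire peak demand of each origin to its first open site. At most $Q/B$ sites receive more than $B$. Open their complete fences, and again send all demand to the first open site.

A fenced site now serves only origins whose first choice it is, so its load is at most $B$. The other sites of $S_0\cup A$ have gained no load. Each new site has load at most $B$ by the choice of $A$. With $\max\{1,\lceil\mathrm{load}/\hat b\rceil\}$ sessions per site, the plan is feasible in every scenario. It costs at most
$$(c+\hat c)\left(|S_0|+(D+10)\frac QB\right)+\hat c\,\frac{Q}{\hat b}\ \le\ \mathrm{OPT}_0+(D+11)W .$$
Some scenario has total demand $\Gamma_1+\Gamma_2=Q/r$. The argument for (1) thus gives $W\le r\,\mathrm{OPT}_0$, which proves the upper bound.

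For the lower bound, put $T:=\lceil2/\omega\rceil$ and take the tree $\mathcal T(r,T)$ with roaming origins only. Below each hub, spread a peak demand of $TB$ evenly over the leaves, with $\tau=\omega q$. Choose the branches deep enough for the headroom condition and $\hat b$ so that all data are integral. Set
$$\alpha=\sigma=0,\qquad\Gamma_1=(1-\omega)TB,\qquad\Gamma_2=\omega TB.$$
The pooling ratio is $r$, and the top $T$ sites of the spine serve the steered version.

Suppose that fewer than $D/2$ branches of some hub contain an open site. The origins in its other branches all have the same first open site. The budget $\Gamma_2$ allows all walk-ins below this hub to peak at once, and that site then receives more than $\omega TB/2\ge B$ patients. So every robust feasible plan opens at least $rD/2$ sites, and the price is at least $rD/(2T)\ge\omega Dr/6$. ∎

For single-session sites and a fixed share $\omega$, the worst-case price is therefore $\Theta(Dr)$. This is consistent with the experiments in [1], where walk-ins had their strongest effect under budgeted uncertainty.

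## 8. Discussion and conclusion

We determined the worst-case price of walk-ins for identical sites up to an additive constant. It is governed by local quantities, although the overload caused by walk-ins can spread through the whole network. The formula also shows when appointments and spare capacity substitute for each other. For $\omega$ much smaller than $h$, the coefficient $\varphi$ is about $\omega/h$. For $\omega$ much larger than $h$, it is close to one, and steering a few more patients hardly improves the worst case.

Our bounds are worst-case statements and do not predict the cost in a particular region. We have not optimized the term $19\omega$, most of which comes from Lemma 5, so the exact price for small degrees such as $D=3$ or $D=4$ remains open. The cost bounds require identical sites, while for unequal sites we bound only the number of additional openings. Under budgeted uncertainty, our bounds match in $D$ and $r$ but leave the dependence on $\omega$ open.

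## Appendix A. Computation of undominated sets

We prove Lemma 5. The proof follows the recursion of [13] as presented in [19]. As in [14], we use a convex payoff, so that each round requires only a linear program.

Extend each list to a total order on $L\cup P$ by appending the facilities that the origin does not consider. Put $\lambda:=M/\theta$. If $\lambda\le1$, the empty set suffices. Otherwise, let
$$p:=\frac{0.35}{\lambda},\qquad \psi(x):=\max\Big\{0,\,1-\frac{x}{2p}\Big\}.$$
The function $\psi$ is convex and non-increasing, and $\int_0^1\psi=p$.

For a probability vector $y$ on the facilities, let $y_v(k)$ be the mass of the prefix of $v$'s order that ends with $k$. For two probability vectors $y$ and $z$, put
$$\Phi(y,z):=\sum_k z_k\sum_v\mu_v\,\psi(y_v(k)).$$
For every $v$, the sum $\sum_k z_k\psi(z_v(k))$ is a right-endpoint Riemann sum of $\psi$ on $[0,1]$. Hence $\Phi(z,z)\le pM$. Since $\Phi$ is continuous, convex in $y$, and linear in $z$, the minimax theorem yields a vector $y$ with
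$$\sum_v\mu_v\,\psi(y_v(k))\le pM\qquad\text{for all }k. \tag{4}$$
Such a vector can be found by linear programming.

Let $T_v$ be the shortest prefix of $v$'s order with $y$-mass at least $p$. A facility *hits* $v$ if it lies in $T_v$. By averaging over $y$, for any set of origins some facility hits at least a fraction $p$ of their weight.

Let $s$ be an integer nearest to $7\lambda$, so that $x:=s/\lambda\in[6.5,7.5]$. Choose facilities greedily for $s$ steps, stopping early if no weight is left. This gives a set $A_1$ with $|A_1|\le s$ that hits all origins except for a weight of at most $e^{-ps}M=e^{-0.35x}M$.

If an origin $v$ is hit and prefers $k$ to $A_1$, then $y_v(k)<p$ and so $\psi(y_v(k))>1/2$. By (4), for every $k$ these origins have weight at most $2pM=0.7\,\theta$.

We recurse on the origins that are not hit, with threshold $0.3\,\theta$. The parameter of this call is
$$\lambda'\le\tfrac{10}{3}e^{-0.35x}\lambda<0.35\,\lambda,$$
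so there are $O(1+\log\lambda)$ rounds. By induction, the call returns a set $A_2$ with $|A_2|\le10\lambda'$. The set $A:=A_1\cup A_2$ has the required property, and
$$|A|\le\Big(x+\tfrac{100}{3}e^{-0.35x}\Big)\lambda\le10\lambda .$$
The last inequality holds because the bracket is convex in $x$ and is less than $9.93$ at both $x=6.5$ and $x=7.5$. ∎

## Appendix B. Sparsification of label cover

We prove Lemma 14, starting from the following consequence of the PCP theorem and parallel repetition [16].

*There is a $\gamma>0$ such that for every $R\in\{7,7^2,\dots\}$ it is NP-hard to distinguish label cover instances with $R$ labels in which all edges can be satisfied from those in which at most a fraction $R^{-\gamma}$ can be satisfied. The graph may be assumed to be regular with $|X|=|Y|$.*

Biregular instances are constructed in [17], and the two sides can be equalized by copying nodes [18, Lemma 10].

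Let $R$ be the smallest power of $7$ with $R^{\gamma/2}\ge 3d$, let $C:=\lceil6/\gamma\rceil$, and put $n:=|X|$. For each $x\in X$, draw $d$ incident edges independently and uniformly at random. Then delete all drawn edges at nodes of $Y$ that have more than $10d$ of them. The resulting multigraph has maximum degree at most $10d$. If the original instance is fully satisfiable, so is the new one.

By regularity, each $y\in Y$ receives $d$ draws in expectation. Given that a particular draw ends in $y$, Markov's inequality shows that at least $10d$ other draws do so with probability at most $1/10$. So at most $nd/10$ edges are deleted in expectation, and more than $nd/2$ are deleted with probability at most $1/5$.

Now suppose that no labeling satisfies more than a fraction $R^{-\gamma}$ of the original edges, and fix a labeling. The number of draws that it satisfies is a sum of independent indicators with mean $\nu\le ndR^{-\gamma}$. This number reaches $Cn$ with probability at most
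$$\frac{\nu^{Cn}}{(Cn)!}\le\big(3dR^{-\gamma}\big)^{Cn}\le R^{-\gamma Cn/2}\le R^{-3n}.$$
A union bound over the $R^{2n}$ labelings leaves a failure probability of at most $R^{-n}\le1/7$. Both requirements of the second property therefore hold with probability at least $1-\frac15-\frac17>\frac12$. ∎
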